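# Asymptotically Optimal Suboptimality Bounds for Stochastic Shortest Path Problems with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A suboptimality bound for a stochastic shortest path problem multiplies the Bellman residual by a bound on the expected time to termination. Hansen gave a formula for such a multiplier when transition costs are positive, and left open how to compute a useful one in general. We solve this problem for completely and partially observable models, with no restriction on the signs of the costs or on the bounded initial value function. Our method uses one additional dynamic programming update per iteration. At every state, its multiplier converges to the smallest constant that is valid in the limit of small residuals, and we bound the number of iterations after which it is nearly optimal. We also show that under partial observability, no computable formula can play the role of Hansen's once negative costs are allowed.

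## 1 Introduction

In a stochastic shortest path problem, a controller must bring a Markov decision process to a terminal state at the least expected total cost [2]. Value iteration and policy iteration solve the problem in the limit, even when the state is only partially observed [16]. To decide when to stop, we need to convert the Bellman residual into a bound on the error. With a discount factor $\beta$, it suffices to multiply the residual by $1/(1-\beta)$. Without discounting, the right multiplier depends on the running time of an optimal policy, which is unknown.

Hansen [8] overcame this difficulty under two conditions: transitions between nonterminal states have positive cost, and the value function is uniformly improvable. His multiplier is inversely proportional to the smallest such cost, so one cheap action can make it very loose. For zero or negative costs he outlined a multiplier that he judged impractical, and asked for a better approach.

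In this paper, we remove both conditions and make the multiplier asymptotically optimal. Alongside value iteration, we run a second iteration in which every step receives a small, slowly vanishing subsidy. The gap between the two value functions, divided by the gap between their residuals, gives a multiplier whose validity is checked by a simple test.

Our main result, Theorem 5, shows that the test succeeds from some iteration on, and that the multiplier converges to the expected running time of an optimal policy (the longest, if there are ties). It is within a factor $1+\epsilon$ of the best multiplier at the current subsidy scale after $O((H/\epsilon)\log(eH/\epsilon))$ iterations. Here $H$ is a condition number that the algorithm does not need to know.

We also show that the method's limitations are inherent. If our assumption on nonterminating policies fails, residual bounds do not exist. With partial observability and negative costs, neither the multiplier nor the time needed to approximate the optimal cost has a computable bound in terms of problem size.

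## 2 Background

We first fix a notation that covers both kinds of observability, and then describe the known bounds.

### 2.1 Stochastic shortest path problem

Let $X$ be the set of nonterminal states and $U$ a finite set of actions. Either $X$ is finite, or it is the belief space of Section 2.4. Action $u$ in state $x$ has expected cost $g_u(x)$, which is bounded and may have either sign. It leads to $y\in X$ with probability $p_{xy}(u)$, which is positive for only finitely many $y$. With the remaining probability $e_u(x)$ the process terminates, and no further cost is incurred. We write
$$P_uJ(x)=\sum_y p_{xy}(u)J(y),\qquad\text{so that}\qquad e_u=1-P_u1 .$$

A policy $\pi$ selects an action as a function of the history. A stationary policy is a map $\mu:X\to U$. Let $\tau\ge1$ be the number of steps until termination, and let $C_\pi^k(x)$ be the expected cost of the first $k$ steps from $x$. Define
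$$N_\pi(x)=\mathbb E_x^\pi[\tau],\qquad J_\pi=\limsup_{k\to\infty}C^k_\pi,\qquad J^*=\inf_\pi J_\pi .$$
A stationary policy $\mu$ is *proper* if $N_\mu$ is bounded. This is equivalent to the definition in [8].

**Assumption 1.** *Some stationary policy $\mu_0$ is proper.*

**Assumption 2.** *If a stationary policy $\mu$ has probability zero of ever terminating from some state, then $\sup_{x,k}C^k_\mu(x)=\infty$.*

Assumption 2 follows from the usual requirement [2, 8] that every improper policy has infinite cost from some state. Both assumptions are in force unless we say otherwise.

### 2.2 Dynamic programming

A *value function* is a bounded real function on $X$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm. The dynamic programming and policy evaluation operators are
$$TJ=\min_{u\in U}\,(g_u+P_uJ),\qquad T_\mu J=g_\mu+P_\mu J .$$
The *Bellman residual* of $J$ is $\|TJ-J\|$, and $\mu$ is *greedy* for $J$ if $T_\mu J=TJ$.

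The operator $T$ is monotone, concave and nonexpansive. It preserves pointwise limits, since it is a finite minimum of finite sums. If $\mu$ is greedy for $J$, then for every $J'$,
$$P_\mu(J-J')=TJ-T_\mu J'\le TJ-TJ' . \tag{1}$$

### 2.3 Suboptimality bounds

We study bounds of the form
$$|J^*(x)-J(x)|\le \|TJ-J\|\cdot N(x), \tag{2}$$
and call $N$ a *multiplier*. Bertsekas [1] shows that (2) holds if $N$ bounds the expected running times of both an optimal policy and a greedy policy.

Suppose that transitions into the terminal state cost at least $a$, and all other transitions cost at least $b>0$. Hansen's main result [8, Theorem 5] implies that if $J$ is *uniformly improvable*, meaning $TJ\le J$, then (2) holds with
$$N(x)=\frac{J(x)-a}{b}+1. \tag{3}$$
For general costs, he argues that $T$ acts as an $m$-stage contraction on uniformly improvable functions [8, Theorem 6], and derives a multiplier that is exponential in $m$. We do not rely on that argument.

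Hansen and Abdoulahi [10] give a test for properness, with error bounds, for positive action costs. Their subsequent work [11], and that of Hansen [9], treats general costs by also estimating the running time of the greedy policy. This bounds $J^*$ from above, while in heuristic search the bound from below comes from an admissible initial value function.

Related stopping rules have been developed for finite models in probabilistic verification. Sound value iteration [18] allows both signs, but requires every policy to terminate, possibly after preprocessing. The total-reward methods of [13, 14] assume rewards of one sign. Hansson and Wahlberg [12] bound the loss of a greedy policy for nonnegative costs, taking a bound on $|J-J^*|$ as input.

To our knowledge, no earlier method computes an asymptotically optimal multiplier from an arbitrary initial value function under Assumptions 1 and 2 alone.

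### 2.4 Partial observability

In Patek's model [16], there are finitely many hidden states and observations, and termination is always observed. We take $X$ to be the simplex of distributions over the nonterminal hidden states. The functions $g_u$ and $e_u$ are then linear.

Let $Q_{uz}(i,j)$ be the probability that action $u$ moves hidden state $i$ to nonterminal state $j$ and produces observation $z$. Then
$$P_uJ(x)=\sum_z\hat J(xQ_{uz}),$$
where $\hat J$ is the positively homogeneous extension of $J$ to nonnegative vectors. If $J$ is concave, so is $\hat J$. Thus $P_u$ and $T$ preserve concavity.

## 3 Witnesses and proper policies

We begin by identifying what can take the place of positive costs.

**Definition 1.** *A value function $W$ is a* witness with margin $b>0$ *if $TW\ge W+b$.*

Equivalently, the reshaped costs $g_u+P_uW-W$ are all at least $b$. Reshaping by a potential is a familiar device [15], and Lemma 1 and Theorem 1 adapt the positive-cost arguments of [8, 10] to it. The harder tasks are to show that a witness exists and to compute a good one.

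**Lemma 1.** *Let $L$ be a value function with $TL\ge L+c$, where $c\ge0$, and let $\pi$ be any policy. If $N_\pi(x)<\infty$, then*
$$J_\pi(x)\ge L(x)+cN_\pi(x).$$
*If $N_\pi(x)=\infty$ and $c>0$, then $C^k_\pi(x)\to\infty$.*

*Proof.* Summing $g_u\ge L-P_uL+c$ along the first $k$ steps gives
$$C^k_\pi(x)\ge L(x)+c\,\mathbb E[\min(\tau,k)]-\mathbb E[L(x_k);\tau>k].$$
The last expectation is at most $\|L\|\Pr(\tau>k)$ in absolute value. Let $k\to\infty$. $\square$

Under Hansen's condition on costs, the constant $W=a-b$ is a witness with margin $b$. Lemma 1 then shows that (3) bounds $N_\mu$ whenever $J_\mu\le J$, which is his theorem.

**Theorem 1.** *Let $W$ be a witness with margin $b$, let $J$ have residual $r<b$, and let $\mu$ be greedy for $J$. Put*
$$N=\frac{J-W}{b-r}.$$
*Then $\mu$ is proper, $N_\mu\le N$, $(J^*-W)/b\le N$, and*
$$J-rN\le J^*\le J_\mu\le J+rN .$$

*Proof.* By (1), $P_\mu(J-W)\le J-W-(b-r)$, that is, $1+P_\mu N\le N$. If $\inf N$ were negative, we would have $P_\mu N\ge\inf N$, and hence $\inf N\ge1+\inf N$. So $N\ge0$, and iterating gives $N_\mu=\sum_{j\ge0}P_\mu^j1\le N$. Thus $\mu$ is proper.

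Since $J_\mu-J=\sum_{j\geq0}P_\mu^j(TJ-J)$, we have
$$|J_\mu-J|\le rN_\mu . \tag{4}$$
This gives the upper bound. It also gives $J^*-W\le J-W+rN=bN$.

For the lower bound, let $L=(bJ+rW)/(b+r)$. By concavity, $TL\ge L$. Lemma 1 applied to $L$ gives $J_\pi(x)\ge L(x)$ when $N_\pi(x)$ is finite. Applied to $W$, it gives $J_\pi(x)=\infty$ otherwise. Therefore
$$J^*\ge L=J-r\,\frac{J-W}{b+r}\ge J-rN.\qquad\square$$

With finitely many states, the existence of a witness is to be expected, because there are only finitely many stationary policies. On a belief space, the costs of nonterminating policies might conceivably diverge arbitrarily slowly. We exclude this by the vanishing discount method (see [22]), using concavity to control relative values, as is common for partially observable problems (see [17]).

**Theorem 2.** *Under Assumption 1, a witness exists if and only if Assumption 2 holds.*

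*Proof.* A witness implies Assumption 2 by Lemma 1. Suppose that there is no witness. We construct a policy that violates Assumption 2.

For $n\ge2$, let $\alpha_n=1-1/n$, and let $V_n$ be the unique bounded solution of the discounted equation
$$V_n=\min_u\,(g_u+ne_u+\alpha_nP_uV_n).$$
In the partially observable case $V_n$ is concave, as a uniform limit of concave iterates. So in both cases $m_n=\inf V_n$ is attained in a fixed finite set, either $X$ or the vertices of the simplex.

The function $W=\alpha_nV_n-n$ satisfies $TW=V_n-n=W+V_n/n$. It is not a witness, so $m_n\le0$. Let $h_n=V_n-m_n\ge0$. If $u$ attains the minimum in the discounted equation at $x$, then
$$\begin{aligned}h_n(x)&=g_u(x)+ne_u(x)+\alpha_nP_uh_n(x)-m_n\bigl(1-\alpha_nP_u1(x)\bigr)\\&\ge g_u(x)+ne_u(x)+\alpha_nP_uh_n(x).\end{aligned} \tag{5}$$

Put $h=\liminf_nh_n$ and $Y=\{x:h(x)<\infty\}$. Some point minimizes infinitely many $V_n$, so $Y$ is nonempty. For $x\in Y$, choose a subsequence along which $h_n(x)\to h(x)$ and the minimizing action is a constant $u=\mu(x)$. Taking lower limits in (5) along this subsequence gives
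$$e_u(x)=0,\qquad h(x)\ge g_u(x)+P_uh(x). \tag{6}$$
In particular, every successor of $x$ under $\mu(x)$ lies in $Y$.

We claim that $h$ is bounded on $Y$. This is clear if $X$ is finite. Otherwise, fix $y\in Y$ and let $\theta$ be half its smallest positive coordinate. For any belief $x$ with the same support, we can write $y=\theta x+(1-\theta)x'$ for some belief $x'$. Since $h_n$ is concave and nonnegative, $h_n(x)\le h_n(y)/\theta$, and so $h(x)\le h(y)/\theta$. There are finitely many supports, which proves the claim.

Extend $\mu$ by setting $\mu=\mu_0$ outside $Y$. From a state in $Y$, this policy never terminates, and (6) gives $C^k_\mu\le h$ there. From any other state, it follows $\mu_0$ until it terminates or enters $Y$. Hence for all $x$ and $k$,
$$C_\mu^k(x)\le \max_u\|g_u\|\cdot\|N_{\mu_0}\|+\sup_Yh<\infty,$$
which violates Assumption 2. $\square$

The standard facts about Bellman's equation [2, 16] now follow under our assumptions.

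**Corollary 1.** *The function $J^*$ is the unique bounded fixed point of $T$. Any policy that is greedy for $J^*$ is proper and optimal.*

*Proof.* Let $W$ be a witness. We have $W\le J_{\mu_0}$ by Lemma 1, and $TJ_{\mu_0}\le J_{\mu_0}$. So $T^kW$ increases pointwise to a bounded fixed point. Apply Theorem 1 with $r=0$ to any bounded fixed point. $\square$

## 4 Arbitrary transition costs

In this section we establish a contraction property, determine the best possible multiplier, and show how to compute it.

### 4.1 Contraction property

The next lemma shows that greedy policies, used in sequence, terminate at a geometric rate. The individual policies need not be proper.

**Lemma 2.** *Let $W$ be a witness with margin $b$, and let $D>0$. Suppose that $V_0,\dots,V_l$ satisfy $\|V_j-W\|\le D$, and that $V_{j+1}=TV_j-t_j$ for constants $t_j\le b/2$. If $\nu_j$ is greedy for $V_j$, then*
$$P_{\nu_{l-1}}\cdots P_{\nu_0}1\le3e^{-bl/(6D)} .$$

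*Proof.* The functions $w_j=V_j-W+2D$ take values in $[D,3D]$. By (1),
$$P_{\nu_j}w_j\le TV_j-TW+2D\le w_{j+1}-\frac b2\le e^{-b/(6D)}w_{j+1}.$$
Iterate, and use $w_0\ge D$ and $w_l\le3D$. $\square$

**Theorem 3.** *Let $W$ be a witness with margin $b$. If $J$ and $J'$ are within distance $R$ of $J^*$, then*
$$\|T^kJ-T^kJ'\|\le3\exp\!\left(-\frac{bk}{6(\|J^*-W\|+R)}\right)\|J-J'\| .$$

*Proof.* Since $T$ is nonexpansive, all iterates stay within $D=\|J^*-W\|+R$ of $W$. Let $\nu_j$ be greedy for $T^jJ$. By (1),
$$T^kJ-T^kJ'\ge P_{\nu_{k-1}}\cdots P_{\nu_0}(J-J').$$
Apply Lemma 2, and then exchange $J$ and $J'$. $\square$

Thus $T$ is an $m$-stage contraction on every ball around $J^*$, with an explicit $m$. Uniform improvability is not needed.

### 4.2 The best multiplier

The smallest multiplier for which (2) holds for all value functions with residual at most $s$ is
$$M_s(x)=\sup\left\{\frac{|J^*(x)-J(x)|}{\|TJ-J\|}\;:\;0<\|TJ-J\|\le s\right\}.$$
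It is nondecreasing in $s$. We compare it with the longest expected running time of an optimal policy,
$$N^*(x)=\sup\{N_\pi(x):J_\pi(x)=J^*(x)\}.$$

Let $W$ be a witness with margin $b$, and let $0<s<b$. Consider the *subsidized problem* with costs $g_u-s$. Its operator is $T-s$, and it has $W$ as a witness with margin $b-s$. By Theorem 2 and Corollary 1, its optimal cost $J^s$ satisfies
$$TJ^s=J^s+s,\qquad J^s\le J_\mu-sN_\mu\quad\text{for every proper }\mu. \tag{7}$$
A policy $\mu_s$ that is greedy for $J^s$ is proper and attains equality.

**Theorem 4.** *For any witness $W$ with margin $b$, and any $0<s<b$,*
$$1\le N^*\le M_s=\frac{J^*-J^s}{s}\le\frac{J^*-W}{b}.$$
*Moreover, $M_s(x)\to N^*(x)$ for every $x$ as $s\to0$.*

*Proof.* Write $\Phi=(J^*-J^s)/s$, and let $\mu^*$ be greedy for $J^*$. By (7), $J^s$ is a witness with margin $s$. So Lemma 1 gives $N^*\le\Phi$.

Let $J$ have residual $r\in(0,s]$. Iterating $T_{\mu^*}J\ge J-r$ gives $J-J^*\le rN_{\mu^*}\le r\Phi$. For the other direction, a greedy policy $\mu$ for $J$ is proper by Theorem 1. By (4) and (7),
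$$J\ge J_\mu-rN_\mu=\Bigl(1-\frac rs\Bigr)J_\mu+\frac rs(J_\mu-sN_\mu)\ge J^*-r\Phi .$$
Thus $M_s\le\Phi$, and $J=J^s$ attains equality. Similarly, Lemma 1 gives
$$J^s=\Bigl(1-\frac sb\Bigr)J_{\mu_s}+\frac sb(J_{\mu_s}-bN_{\mu_s})\ge J^*-\frac sb(J^*-W),$$
which is the last inequality of the theorem. It follows that $J^s\to J^*$ uniformly as $s\to0$.

It remains to find the limit of $M_s$. For $s\le b/2$, the inequality $J^*\le J_{\mu_s}$ and Lemma 1 for the subsidized problem give
$$M_s\le N_{\mu_s}\le\frac{J^s-W}{b-s}\le K,\qquad\text{where } K=\frac{2\|J^*-W\|}{b}.$$
Fix $x$ and $l\geq1$. Only finitely many states can be reached from $x$ within $l$ steps. Since $J^s\to J^*$, for all small $s$ the actions of $\mu_s$ at these states are greedy for $J^*$. Following $\mu_s$ for $l$ steps and $\mu^*$ afterwards is then optimal from $x$. Hence, under $\mu_s$,
$$N_{\mu_s}(x)\le\mathbb E[\min(\tau,l)]+K\Pr(\tau>l)\le N^*(x)+K^2/l .$$
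Let $s\to0$ and then $l\to\infty$. $\square$

If optimal policies have different running times, the shortest would suffice to bound $J-J^*$ from above. Theorem 4 shows that the two-sided bound (2) requires the longest.

### 4.3 Computing the bounds

Theorem 4 suggests using $J^s$ as a witness. But we do not know how small $s$ must be, and a subsidy that is too large makes the optimal cost $-\infty$. We therefore lower the subsidy at every update. The subsidies are summable, which limits the effect of the early ones. They also decrease slowly enough for the iterates to keep up with them.

Let $J_0$ be any value function. If its residual $r_0$ is zero, then $J_0=J^*$, so assume $r_0>0$. Starting from $W_0=J_0$, compute
$$J_{k+1}=TJ_k,\qquad W_{k+1}=TW_k-s_k,\qquad s_k=\frac{r_0}{(k+1)(k+2)} . \tag{8}$$
At each iteration, record
$$r_k=\|TJ_k-J_k\|,\qquad b_k=\inf_x\bigl(TW_k(x)-W_k(x)\bigr).$$
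Whenever the test $r_k<b_k$ succeeds, report the multiplier
$$N_k=\frac{J_k-W_k}{b_k-r_k}. \tag{9}$$

We can now state our main result. The witness in part (b) is used only in the analysis.

**Theorem 5.** *For any completely or partially observable stochastic shortest path problem, and any initial value function $J_0\ne J^*$, the following hold.*

*(a) If $r_k<b_k$, then every greedy policy $\mu$ for $J_k$ is proper, $\max\{N_\mu,N^*\}\le N_k$, and*
$$J_k-r_kN_k\le J^*\le J_\mu\le J_k+r_kN_k .$$

*(b) Let $W$ be any witness, with margin $b$, and let*
$$H=\frac{\|J^*-W\|+3\|J_0-J^*\|}{b}.$$
*If $0<\epsilon\le1$ and $k\ge1200\,(H/\epsilon)\ln(eH/\epsilon)$, then $r_k<b_k$ and*
$$M_{s_k/2}\;\le\;N_k\;\le\;(1+\epsilon)M_{2s_k}\;\le\;(1+\epsilon)\frac{J^*-W}{b}. \tag{10}$$

*(c) The test succeeds for all large $k$, and $N_k(x)\to N^*(x)$ for every $x$. The bounds $r_kN_k$ tend to zero uniformly, at a geometric rate.*

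*Proof.* If $r_k<b_k$, then $W_k$ is a witness with margin $b_k$. So (a) follows from Theorems 1 and 4.

For (b), let $R=\|J_0-J^*\|$ and $\beta(j)=3e^{-j/(6H)}$. Lemma 1 gives $J^*\ge W+b$, so $H\ge1$. We have $\sum_js_j=r_0\le2R$. Since $T$ is nonexpansive, it follows that for all $j$,
$$\|W_j-J^*\|\le3R,\qquad\|W_j-W\|\le Hb. \tag{11}$$
By Theorem 3,
$$\|J_j-J^*\|\le R\beta(j),\qquad r_j\le r_0\beta(j)\le2R\beta(j). \tag{12}$$
Using $1/(1-e^{-z})\le1+1/z$ for $z>0$, we also get
$$R\le\sum_jr_j\le3(1+6H)r_0\le21Hr_0 .$$

*Step 1: a window in which the subsidy is nearly constant.* Put $l=\lfloor\epsilon k/8\rfloor$, $m=k-l$ and $s=s_m$. Since $m\ge1000H$ and $r_0\le Hb$, we have $s<b/2$. Also,
$$\frac s{s_k}\le\Bigl(\frac km\Bigr)^2\le\Bigl(1-\frac\epsilon8\Bigr)^{-2}\le1+\frac\epsilon3. \tag{13}$$
We claim that
$$8R\beta(l)\le\epsilon s_k/4. \tag{14}$$
Write $A=H/\epsilon\geq 1$ and $y=k/(48A)$, so that $y\ge25(1+\ln A)$. Since $R\le21Hr_0$, it is enough to show that
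$$2016\,A(k+1)(k+2)\le e^{l/(6H)}.$$
We have $(k+1)(k+2)\le2k^2$ and $l/(6H)\ge y-1/6$, so it is enough that
$$1.1\cdot10^7A^3y^2e^{-y}\le1 .$$
The left side decreases for $y\ge2$. At $y=25(1+\ln A)\le25A$, it is at most $7\cdot10^9e^{-25}A^{-20}<1$. This proves (14).

Let $\nu_j$ be greedy for $W_j$. By (11) and $s<b/2$, Lemma 2 applies, with $D=Hb$, to any run of consecutive iterates $W_j$ with $j\ge m$.

*Step 2: the denominator of (9).* Let $d_j=W_{j+1}-W_j$. Because the subsidies decrease, (1) gives
$$d_j=TW_j-TW_{j-1}+s_{j-1}-s_j\ge P_{\nu_j}d_{j-1}.$$
Since $\|d_m\|\le6R$, Lemma 2 yields
$$d_k\ge P_{\nu_k}\cdots P_{\nu_{m+1}}d_m\ge-6R\beta(l).$$
Now $b_k=s_k+\inf d_k$. So by (12) and (14),
$$b_k-r_k\ge s_k-8R\beta(l)\ge(1-\epsilon/4)s_k>0. \tag{15}$$
In particular, the test succeeds.

*Step 3: the numerator of (9).* For $j\ge m$, (7) and (1) give
$$W_{j+1}-J^s=TW_j-TJ^s+s-s_j\ge P_{\nu_j}(W_j-J^s).$$
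Also $W_m-J^s\ge W_m-J^*\ge-3R$. By Lemma 2, $W_k\ge J^s-3R\beta(l)$. Using Theorem 4, (12)–(14) and $M_s\ge1$, we obtain
$$J_k-W_k\le sM_s+4R\beta(l)\le\Bigl(1+\frac\epsilon3+\frac\epsilon8\Bigr)s_kM_s. \tag{16}$$

*Step 4: the ratio.* For $\epsilon\le1$ we have $1+11\epsilon/24\le(1+\epsilon)(1-\epsilon/4)$. Dividing (16) by (15), and using $s\le2s_k$, gives $N_k\le(1+\epsilon)M_{2s_k}$. The last inequality of (10) follows from Theorem 4, since $2s_k<b$. Finally, (15) gives $b_k>s_k/2$. Theorems 4 and 1, applied to the witness $W_k$, then give
$$M_{s_k/2}\le\frac{J^*-W_k}{b_k}\le N_k .$$
This proves (b).

For (c), a witness exists by Theorem 2, so (b) applies for every $\epsilon\in(0,1]$. Then (10) and Theorem 4 give $N_k\to N^*$ pointwise. Taking $\epsilon=1$ and using (12), we get $\|r_kN_k\|\le6Hr_0e^{-k/(6H)}$ for all large $k$. $\square$

The theorem also holds if $J_k$ is the $k$th value function of policy iteration, started from a proper policy. In that case $J^*\le J_k\le T^kJ_0$. This gives $\|J_k-J^*\|\le R\beta(k)$ and $r_k\le2R\beta(k)$, which is all that the four steps use about $J_k$. The inequality $R\le21Hr_0$ concerns $J_0$ only.

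Theorem 5 improves on (3) even when costs are positive. Taking $W=a-b$ in (10) shows that, after the stated number of iterations, $N_k$ is at most $1+\epsilon$ times the smallest value that (3) can take. Its limit never exceeds that value, and can be smaller by any factor. For instance, suppose state 1 moves to state 2 at cost 1, state 2 terminates at cost 0, and either state can instead wait at cost $\eta\in(0,1)$. At state 1, formula (3) gives at least $1+1/\eta$, whereas $N_k(1)\to2$.

**Example.** We have not tried to optimize the constant 1200, and the test can succeed much sooner. Consider a problem with two nonterminal states. State 1 always moves to state 2 at cost $-1$. In state 2, one action returns to state 1 at cost 2. The other costs 1, and either terminates or stays in state 2, each with probability $1/2$.

This problem has a negative cost and an improper policy, and $J_0=0$ is not uniformly improvable. We have $J^*=(1,2)$ and $N^*=(3,2)$. The test first succeeds at $k=5$.

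| $k$ | $r_k$ | $b_k$ | $N_k(1)$ | $N_k(2)$ |
|---|---|---|---|---|
| 5 | 0.125 | 0.217 | 6.36 | 3.36 |
| 10 | 0.0039 | 0.0177 | 3.91 | 2.28 |
| 20 | $3.8\times10^{-6}$ | 0.0027 | 3.12 | 2.00 |

Table 1: Residuals, margins and multipliers given by (8) and (9), rounded.

## 5 Limits of suboptimality bounds

We next ask whether Assumption 2 could be weakened, and whether the second iteration could be replaced by a formula like (3).

### 5.1 Necessity of the assumption

**Theorem 6.** *If Assumption 2 fails, then the set of bounded fixed points of $T$ is either empty or unbounded.*

*Proof.* There are a stationary policy $\mu$, a state $x$ from which it never terminates, and a constant $B$ with $C_\mu^k(x)\le B$ for all $k$. Let $\bar J$ be a bounded fixed point, and let $c>0$. Since $T(\bar J-c)\ge\bar J-c$, the iterates $T^k(\bar J-c)$ increase to a fixed point between $\bar J-c$ and $\bar J$. Its value at $x$ is at most
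$$\sup_kT_\mu^k(\bar J-c)(x)\le B+\|\bar J\|-c .$$
Since $c$ is arbitrary, the set of fixed points is unbounded. $\square$

So if Bellman's equation has a bounded solution but Assumption 2 fails, even a residual of zero places no bound on the error.

### 5.2 No computable formula

We now consider partially observable problems with rational probabilities and transition costs in $\{-1,0,1\}$. We call such a problem *valid* if it satisfies Assumption 1 and a stronger form of Assumption 2: whenever any policy $\pi$ fails to terminate with probability one from a belief $x$, we have $C^k_\pi(x)\to\infty$.

We use two known reductions. All Turing machines run on empty input.

**Fact A** (Condon and Lipton [6]; see [19, Theorem 7]). *From a Turing machine one can compute a probabilistic finite automaton with rational probabilities that has the following property. If the machine accepts, some word is accepted with probability at least $0.9$. Otherwise, every word is accepted with probability at most $0.1$.*

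**Fact B** ($\Pi^0_1$-completeness of the infinite Post correspondence problem; Ruohonen [20], Finkel [7]). *From a Turing machine one can compute a finite alphabet $\Gamma$ and morphisms $\varphi,\psi$, sending letters to nonempty words over a two-letter alphabet, with the following property. Some infinite word $w$ satisfies $\varphi(w)=\psi(w)$ if and only if the machine does not halt.*

**Theorem 7.** *There is no total computable function $f$ with either of the following properties for all valid problems, where $n$ is the length of the problem description.*

*(a) Every uniformly improvable $J$ with $\|J\|\le3$ satisfies $\|J^*-J\|\le f(n)\|TJ-J\|$.*

*(b) A fixed algorithm computes the optimal cost of the initial belief to within $1/3$ in time $f(n)$.*

*Proof.* We let the controller feed letters to the automaton of Fact A, at a price per letter that is positive but extremely small. The price comes from a probabilistic equality test, an idea that goes back to Nasu and Honda (see [19, Section 5]).

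*The price.* Take morphisms as in Fact B, with image alphabet $\{0,2\}$. Read the images as ternary fractions, and put
$$\lambda=\min_{w\in\Gamma^\omega}\bigl(0.\varphi(w)-0.\psi(w)\bigr)^2 .$$
The minimum exists by compactness. Ternary expansions with digits 0 and 2 are unique, so $\lambda>0$ exactly when the machine halts. We can compute $\lambda$ to any precision, since the first $l$ letters of $w$ determine each fraction to within $3^{-l}$.

A *$\varphi$-coin* starts undecided. When it is tossed with letter $c$, it settles on 1 with probability $0.\varphi(c)$, stays undecided with probability $3^{-|\varphi(c)|}\le1/3$, and otherwise settles on 0. If it is tossed with the successive letters of $w$, it settles on 1 with probability $0.\varphi(w)$. We define $\psi$-coins in the same way.

*The problem.* Take an automaton with alphabet $\Sigma$, and let $\operatorname{acc}(v)$ be the probability that it accepts $v$. A hidden state consists of a state of the automaton and the status of four coins. Coins 1 and 3 are $\varphi$-coins, and coins 2 and 4 are $\psi$-coins. The state is *idle* if all four have settled, and *busy* otherwise. The controller observes only whether the process is idle, busy or terminated. An action is a pair in $(\Sigma\cup\{\text{stop}\})\times\Gamma$, with the following effects.

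- In an idle state, the first component is used. "Stop" terminates the process, at cost 0 if the automaton is in an accepting state and cost 1 otherwise. A letter is fed to the automaton at no cost, and starts a *round* by making all four coins undecided.
- In a busy state, the undecided coins are tossed independently with the second component. If all have now settled, with values $\xi_1,\dots,\xi_4$, the round ends at cost $(\xi_1-\xi_2)(\xi_3-\xi_4)$. Otherwise the cost is zero.

The initial belief $x_0$ is idle, with the automaton in its initial distribution.

Each busy step ends the round with probability at least $(2/3)^4$. So a policy that always chooses "stop" is proper, with expected running time below 7 and cost at most 2.

During a round, the controller sees only "busy." Given the entire past at the start of the round, its letters therefore follow a fixed infinite word $w$ until the round ends. By independence of the coins, the round has conditional expected cost $(0.\varphi(w)-0.\psi(w))^2\ge\lambda$.

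Let $n_k$ be the number of rounds started in the first $k$ steps. Allowing for one round in progress initially and one unfinished at step $k$, we have
$$C^k_\pi(x)\ge\lambda\,\mathbb E[n_k]-2$$
for every policy and belief. On the event of nontermination, $n_k\to\infty$ almost surely. Hence the problem is valid whenever $\lambda>0$, and $J^*\ge-2$.

For a proper policy $\mu$ started at $x_0$, let $v$ be the random word fed to the automaton. It is determined by the coin tosses, which are independent of the automaton's random choices. Therefore
$$J_\mu(x_0)\ge\mathbb E[1-\operatorname{acc}(v)],\qquad N_\mu(x_0)\ge\mathbb E|v| . \tag{17}$$
Conversely, the controller can feed any fixed word $v$, use a minimizing $w$ in each round, and then stop. Thus
$$J^*(x_0)\le\lambda|v|+1-\operatorname{acc}(v). \tag{18}$$

*Choosing the morphisms.* Given a machine $\mathsf M$, take its automaton from Fact A. By Kleene's recursion theorem, we can compute from $\mathsf M$ a machine $\mathsf M'$ that has access to its own description and acts as follows.

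1. It simulates $\mathsf M$, and halts if $\mathsf M$ rejects.
2. If $\mathsf M$ accepts, it searches for a word $v$ with $\operatorname{acc}(v)\ge0.9$, and sets $L=|v|+1$.
3. It applies Fact B to itself, and estimates the resulting $\lambda$ to within $1/(40L)$. It halts if the estimate is at most $1/(20L)$, and otherwise loops forever.

The loop in step 3 is never entered. If it were, Fact B would give $\lambda=0$, and the estimate would have been at most $1/(40L)$. So $\mathsf M'$ halts whenever $\mathsf M$ does. If $\mathsf M$ accepts, we also have $\lambda\le3/(40L)$.

Let $\mathcal P_{\mathsf M}$ be the problem built from the automaton of $\mathsf M$ and the morphisms of $\mathsf M'$. It is computable from $\mathsf M$, whether or not $\mathsf M$ halts, and it is valid if $\mathsf M$ halts. By (17) and (18),
$$J^*(x_0)\le0.2\ \text{ if $\mathsf M$ accepts},\qquad J^*(x_0)\ge0.9\ \text{ if $\mathsf M$ rejects}. \tag{19}$$

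*The contradiction.* The accepting and rejecting machines are recursively inseparable: no procedure that halts on every machine answers "yes" for all that accept and "no" for all that reject. We obtain such a procedure from either property.

Given (b), run the algorithm on $\mathcal P_{\mathsf M}$ for $f(n)$ steps. Answer "yes" exactly when it returns a value below $0.55$. By (19), this separates the two sets.

Given (a), we may assume $f(n)\ge1$. Answer "yes" exactly when some word of length at most $3f(n)$ is accepted with probability at least $0.7$. If $\mathsf M$ rejects, the answer is "no."

Suppose $\mathsf M$ accepts. Let $s=1/(10f(n))$, and let $J$ be the optimal cost function when $s$ is *added* to the cost of every step. Any witness remains a witness, so Corollary 1 applies. It gives $TJ=J-s$, and $J=J_\mu+sN_\mu$ for a proper policy $\mu$. Also $-2\le J\le2+7s<3$. Property (a) and (19) now give $J(x_0)\le0.3$. By (17),
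$$\mathbb E\bigl[s|v|+1-\operatorname{acc}(v)\bigr]\le0.3 .$$
So some word has $|v|\le3f(n)$ and $\operatorname{acc}(v)\ge0.7$, and the answer is "yes." $\square$

### 5.3 Implications

For a partially observable problem with rational data, take $J_0=0$. The functions $J_k$ and $W_k$ are then piecewise linear and concave, and $r_k$, $b_k$ and $\|N_k\|$ can be computed exactly by linear programming. Stop when $r_k<b_k$ and $2r_k\|N_k\|\le\delta$. By Theorem 5 this eventually happens, and the greedy policy is then proper and $\delta$-optimal from every belief.

This confirms Hansen's conclusion [8, Section 5.2] that approximation is decidable for this model. Theorem 7 adds that no algorithm for it has a computable bound on its running time. These results lie between the two cases treated by Chatterjee et al. [5]. They obtain an elementary time bound for positive costs, and undecidability for integer costs when nothing is assumed about the cost of nontermination.

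Theorem 7 also explains why (9) comes with a test. Any multiplier bounded by a total computable function of the model and of an integer bound on $\|J\|$, as (3) is, would contradict part (a). Our algorithm instead continues until it has found a witness, and Assumption 2 guarantees that it will.

## 6 Conclusion

We have shown how to compute two-sided suboptimality bounds for completely and partially observable stochastic shortest path problems, with costs of either sign and any bounded initial value function. The method needs one additional dynamic programming update per iteration. Its bounds shrink geometrically, and its multiplier converges at every state to the best possible constant. Under partial observability, no computable formula can replace the iteration.

Our analysis assumes exact updates of the entire value function. Extending it to asynchronous or point-based updates remains open.
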